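\documentclass[11pt,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title[Reducing Multiple Entries to a Single Entry]{The Lifetime Laws that Reduce Multiple Entry Problems with Forced Exits to a Single Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a discounted investment problem with unlimited re-entry in which each project ends in a forced exit. The project lifetimes are IID and independent of the state process, and the running payoff is non-negative with finite present value. If the renewal function of the lifetimes is concave, then for every Feller state process the problem reduces to a classical single entry problem for a subordinated process. Concavity is necessary for a reduction to be available for all state processes. It is also necessary and sufficient for threshold rules to be optimal for all stochastically monotone real Feller processes and all non-decreasing payoffs. For the class of L\'evy processes and continuous non-decreasing payoffs the exact condition is weaker: the discounted survival function must be proportional to an infinitely divisible density. In that case we express the threshold and the value through Wiener--Hopf factors. For gamma lifetimes the two conditions say that the shape parameter is at most one and at most four, respectively.
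\end{abstract}

\maketitle

\section{Introduction}

An investor observes a state process $X$ and may start a project at a cost $K$. While it runs, the project pays at the rate $h(X_t)-C$. In the classical single entry problem of real options theory \cite{DP}, it runs forever. In the problem with multiple entries and forced exits, it ends after a lifetime that the investor does not control, and she may then invest again, any number of times. Wang \cite{Wang} introduced this problem and solved it for geometric Brownian motion. Lempa \cite{Lempa} solved it for linear diffusions with natural boundaries, and found that the optimal threshold is unaffected if some of the exit shocks also destroy the investment opportunity. For lump sum rewards and a general strong Markov process, Christensen and Lempa \cite{CL} showed under a representation hypothesis that the infinitely many decisions collapse to one stopping problem with a higher discount rate.

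The lifetimes are exponential in all three papers, and it is remarked in \cite[Section 3]{CL} that an explicit candidate solution seems impossible to find for other laws. Other laws have mostly been treated by recursion on the number of exercise rights \cite{CD,CT,CIJ}. Under L\'evy dynamics this gives threshold rules for finitely many rights and suitable rewards \cite{LYZ,LZ}. For geometric Brownian motion and a fixed lifetime, unlimited re-entry is reached in \cite{DL} as the limit of such a recursion.

Our aim is to find out exactly which lifetime laws preserve the two features that make the exponential model solvable: the reduction to a single decision, and the optimality of a threshold. Let $T_n$ be the sum of $n$ lifetimes, which we take to be IID and independent of $X$. The answers are given by two conditions:
\begin{gather}
\text{the renewal function } t\mapsto \sum_{n\geq0}\Pb(T_n\leq t) \text{ is concave on } [0,\infty), \tag{CR}\label{CR}\\
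\sum_{n\geq1}\frac1n\,\Pb(T_n\in dt)\leq \frac{dt}{t} \quad\text{as measures on } (0,\infty). \tag{ID}\label{ID}
\end{gather}
Condition \eqref{CR} holds for every law with decreasing failure rate \cite{Brown}, such as a mixture of exponentials, and for some others \cite{Yu}. It implies \eqref{ID}, which says that the discounted survival function is proportional to an infinitely divisible density.

There are two main results, both for non-negative payoffs $h$ with finite present value. First, under \eqref{CR} and for a Feller process $X$ in any dimension, the multiple entry problem has the same entry region as the single entry problem for $X$ run on the clock of an explicit subordinator. Its value is a renewal sum of single entry values (Theorem \ref{Reduction}). Moreover, \eqref{CR} is equivalent to each of the following three properties (Theorem \ref{Equivalence}): some reduction to a single entry exists for every $X$; raising the payoff never removes a state from the entry region; a threshold rule is optimal for every stochastically monotone real $X$ and every non-decreasing $h$.

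Second, a threshold rule is optimal for every real L\'evy process and every continuous non-decreasing $h$ if and only if \eqref{ID} holds (Theorem \ref{Levy}). We give formulas for the threshold and the value. If $h$ is also convex, these formulas hold for every lifetime law. The necessity statements concern whole classes of processes, and a particular process may need less. All the rules we obtain share the insensitivity to catastrophe risk found in \cite{Lempa}.

The proofs borrow several known ideas. Writing the two value functions as different potentials of one function comes from \cite{CL}. Stopping at Poisson times, which we use as an approximation, is due to \cite{DW}. The use of Wiener--Hopf factors and expected suprema in single stopping problems can be found in \cite{BL,Surya}.

Section 2 contains the notation and a lemma on renewal measures. Section 3 states the problem and a verification lemma. The main results are proved in Section 4, and Section 5 gives examples.

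\section{The Probabilistic Setting}

Let $X$ be a conservative Feller process with c\`adl\`ag paths on a locally compact separable metric space $E$, with semigroup $(P_t)$ and augmented natural filtration $(\mathcal F_t)$. Fix a discount rate $r>0$ and put $Ru=\int_0^\infty e^{-rt}P_tu\,dt$. We write $L^1_r$ for the set of real Borel functions $u$ with $R|u|<\infty$ everywhere. Discounted quantities are zero at infinite times.

A function $v\geq0$ is $r$-excessive if $e^{-rt}P_tv\uparrow v$ as $t\downarrow0$. The functions $Ru$ with $u\geq0$ are $r$-excessive, and so are increasing limits of $r$-excessive functions. If $v$ is finite, Borel and $r$-excessive, then $e^{-rt}v(X_t)$ is a supermartingale with almost surely right-continuous paths, see \cite[Section II.2]{BG}.

Let $L,L_1,L_2,\dots$ be IID with values in $(0,\infty]$ and independent of $X$. Put $T_0=0$, $T_n=L_1+\dots+L_n$ and $q=\E e^{-rL}<1$. The renewal measure and the harmonic renewal measure on $[0,\infty)$ are
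\[ U(dt)=\sum_{n\geq0}\Pb(T_n\in dt),\qquad H(dt)=\sum_{n\geq1}\frac1n\Pb(T_n\in dt). \]
A hat denotes a Laplace transform. We set
\begin{equation}\label{Phi}
k(t)=e^{-rt}\Pb(L>t),\qquad \Phi(z)=\frac1{\hat k(z)}=(r+z)\hat U(r+z),\qquad \delta=\Phi(0)=\frac r{1-q},
\end{equation}
and
\[ Gu(x)=\int_0^\infty k(t)P_tu(x)\,dt,\qquad Qu(x)=\E_x\left[e^{-rL}u(X_L)\right]. \]
The kernels $R$, $G$ and $Q$ are mixtures of the $P_t$, so they commute with each other and with $P_t$. In particular, $Q$ preserves $r$-excessivity. Cutting the time axis at the points $T_j$ gives
\begin{equation}\label{Renewal}
R=G+QR=\sum_{j\geq0}Q^jG.
\end{equation}

Recall from \cite[Theorem 3.2]{SSV} that a smooth $\Psi\geq0$ is a Bernstein function, meaning that $(-1)^n\Psi^{(n)}\leq0$ on $(0,\infty)$ for all $n\geq1$, if and only if
\begin{equation}\label{Bernstein}
\Psi(z)=a+bz+\int_{(0,\infty)}(1-e^{-zt})\Pi(dt)
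\end{equation}
with $a,b\geq0$ and a measure $\Pi\geq0$ that integrates $1\wedge t$.

For $\theta>0$, let $m_\theta(t)=(r+\theta)\int_{(t,\infty)}e^{-(r+\theta)(s-t)}U(ds)$, and define the signed measures
\[ \rho(dt)=e^{-rt}\bigl(dt-tH(dt)\bigr),\qquad \rho_\theta(dt)=\hat k(\theta)e^{-rt}\bigl(U(dt)-m_\theta(t)dt\bigr). \]
They are finite because $H\leq U$ and $U[t,t+1]\leq U[0,1]<\infty$. Condition \eqref{ID} says that $\rho\geq0$.

\begin{lemma}\label{RenewalLemma}
For almost every $t>0$,
\begin{equation}\label{Convolutions}
(k*\rho)(t)=tk(t),\qquad (k*\rho_\theta)(t)=\int_0^\infty e^{-\theta s}k(t+s)ds.
\end{equation}
Furthermore, the following are equivalent: (a) condition \eqref{CR} holds; (b) $\Phi$ is a Bernstein function; (c) $\rho_\theta\geq0$ on $(0,\infty)$ for every $\theta>0$.
\end{lemma}

\begin{proof}
From $\hat H=\log\hat U$ and Fubini's theorem we get
\begin{equation}\label{Transforms}
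\hat\rho(z)=\frac{\Phi'(z)}{\Phi(z)},\qquad \hat\rho_\theta(z)=\hat k(\theta)\frac{\Phi(z)-\Phi(\theta)}{z-\theta}.
\end{equation}
Multiplying by $\hat k(z)$ gives $-\hat k'(z)$ and $(\hat k(\theta)-\hat k(z))/(z-\theta)$. These are the transforms of the right hand sides in \eqref{Convolutions}.

Under (a), the measure $U$ consists of a unit atom at zero and a locally integrable non-increasing density $m$. Integration by parts in \eqref{Phi} gives
\begin{equation}\label{Exponent}
\Phi(z)=\delta+z+\int_{(0,\infty)}(1-e^{-zt})\,e^{-rt}\,(-dm(t)),
\end{equation}
which proves (b). If $\Phi$ has the form \eqref{Bernstein}, then
\[ \frac{\Phi(z)-\Phi(\theta)}{z-\theta}=b+\int_0^\infty e^{-zt}\int_{(t,\infty)}e^{-\theta(s-t)}\Pi(ds)\,dt, \]
and (c) follows from \eqref{Transforms}. Under (c), we have $m_\theta'=(r+\theta)(m_\theta-U)\leq0$ in the sense of distributions on $(0,\infty)$. In the same sense $m_\theta\to U$ as $\theta\to\infty$. Thus $U$ has a non-increasing density on $(0,\infty)$, which is (a).
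\end{proof}

\begin{remark}
By \eqref{Transforms}, condition \eqref{ID} holds if and only if $\Phi'/\Phi$ is completely monotone, that is, if and only if the density $\delta k$ is infinitely divisible \cite[Section XIII.7]{Feller}. Since $1/\Phi$ is completely monotone, \eqref{CR} implies \eqref{ID}. Both conditions are known in renewal theory. For \eqref{ID}, see van Harn and Steutel \cite{vHS}. Condition \eqref{CR} says that $\Pb(L>t)$ is a standard $p$-function in the sense of Kingman \cite{Kingman}.
\end{remark}

\section{The Entry Problem}

A strategy is a sequence $\bar\tau=(\tau_j)_{j\geq1}$ of $[0,\infty]$-valued times with $\tau_j\geq\sigma_{j-1}$, where $\sigma_0=0$ and $\sigma_j=\tau_j+L_j$. Each $\tau_j$ must be a stopping time of the usual augmentation of $(\mathcal F_t\vee\sigma(L_1,\dots,L_{j-1}))$. The payoff and the value are
\begin{equation}\label{Problem}
J(x,\bar\tau)=\E_x\left[\sum_{j\geq1}\left(\int_{\tau_j}^{\sigma_j}e^{-rt}(h(X_t)-C)dt-e^{-r\tau_j}K\right)\right],\qquad V(x)=\sup_{\bar\tau}J(x,\bar\tau).
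\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{SA}
The function $h$ is non-negative and belongs to $L^1_r$, and $C,K\geq0$.
\end{assumption}

The sum in \eqref{Problem} is then absolutely integrable, since $\tau_j\geq T_{j-1}$. Define the net payoff $f$ and the net present value $g$ of one project by
\[ f=h-C-\delta K,\qquad g=Gf=G(h-C)-K. \]
By the strong Markov property,
\begin{equation}\label{Lump}
J(x,\bar\tau)=\E_x\Bigl[\sum_{j\geq1}e^{-r\tau_j}g(X_{\tau_j})\Bigr].
\end{equation}
Every bounded Borel function is a net payoff, as we see by taking $K=0$ and $C$ large.

The \emph{entry region} $\mathcal E$ is the set of states $x$ from which some strategy with $\tau_1=0$ attains $V(x)$. For a Borel set $S$, let $\tau_S=\inf\{t\geq0:X_t\in S\}$. The \emph{$S$-rule} is the strategy
\[ \tau_j=\inf\{t\geq\sigma_{j-1}:X_t\in S\}, \]
and we call it \emph{optimal} if it attains $V(x)$ for every $x$. If $E\subset\mathbf R$ and $S$ is $E\cap[b,\infty)$ or $E\cap(b,\infty)$ for some $b\in[-\infty,\infty]$, we speak of a \emph{threshold rule}.

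The \emph{single entry problem} is the special case $L=\infty$. For a conservative Feller process $Y$ and a discount rate $\beta>0$ it reads
\begin{equation}\label{Single}
W(x)=\sup_\eta\E_x\left[\int_\eta^\infty e^{-\beta s}(h(Y_s)-C)ds-e^{-\beta\eta}K\right],
\end{equation}
where $\eta$ ranges over the stopping times of $Y$. Comparing each $\eta$ with $0$, we see that its entry region is
\begin{equation}\label{SingleRegion}
\left\{x:\ \E_x\left[\int_0^\eta e^{-\beta s}(h(Y_s)-C-\beta K)ds\right]\geq0\ \text{ for all }\eta\right\}.
\end{equation}

We use the following variant of \cite[Proposition 3.1]{CL}.

\begin{lemma}\label{Verification}
Let $S$ be a Borel set, and let $v$ be a Borel $r$-excessive function with $v\leq Ru$ for some $u\in L^1_r$. Suppose that $v\geq g+Qv$, with equality on $S$, and that
\begin{equation}\label{Harmonic}
v(x)=\E_x\left[e^{-r\tau_S}v(X_{\tau_S})\right]\quad\text{for all }x.
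\end{equation}
Then $V=v$, the $S$-rule is optimal, and $\mathcal E=\{v=g+Qv\}$.
\end{lemma}

\begin{proof}
For any strategy, optional stopping and the strong Markov property give
\[ \E_x\left[e^{-r\sigma_{j-1}}v(X_{\sigma_{j-1}})\right]\geq\E_x\left[e^{-r\tau_j}v(X_{\tau_j})\right]\geq\E_x\left[e^{-r\tau_j}g(X_{\tau_j})\right]+\E_x\left[e^{-r\sigma_j}v(X_{\sigma_j})\right]. \]
The last term is at most $\E_x\int_{T_j}^\infty e^{-rt}|u(X_t)|dt$, which tends to zero. Summing over $j$ yields $v(x)\geq J(x,\bar\tau)$.

For the $S$-rule, the first inequality is an equality by \eqref{Harmonic}. Since $g=Rf-QRf$, the function $v-Qv-g$ is a linear combination of finite $r$-excessive functions. It is therefore right-continuous along the paths and vanishes at $X_{\tau_j}$, so the second inequality is an equality too. Finally, if $\tau_1=0$, summing over $j\geq2$ gives $J(x,\bar\tau)\leq g(x)+Qv(x)$, with equality if the $S$-rule is used from $\sigma_1$ on. This identifies $\mathcal E$.
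\end{proof}

\section{The Solution}

\subsection{Necessary Conditions}

We first show that without \eqref{CR} an improvement of the project can be a reason to postpone it.

\begin{lemma}\label{NoComparison}
If \eqref{CR} fails, there are a finite Markov chain and net payoffs $f_1\leq f_2$ whose entry regions satisfy $\mathcal E_1\not\subset\mathcal E_2$.
\end{lemma}

\begin{proof}
By Lemma \ref{RenewalLemma}, there are $n\geq1$ and $\theta>0$ with $(-1)^n\Phi^{(n)}(\theta)>0$. Let $X$ move on $\{0,\dots,n+1\}$ by steps $+1$ at rate $\theta$ until it is absorbed at $n+1$. The matrix $G$ is upper triangular with positive diagonal. For $i\leq j\leq n$, its entry $G_{ij}$ is the coefficient of $s^{j-i}$ in $\hat k(\theta-\theta s)$. The corresponding entry of $M=G^{-1}$ is thus the coefficient of $s^{j-i}$ in $\Phi(\theta-\theta s)$. In particular,
\[ M_{00}=\Phi(\theta)>0,\qquad M_{0n}=\frac{(-\theta)^n}{n!}\Phi^{(n)}(\theta)>0. \]
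Let $d$ and $\mu$ be non-negative vectors with disjoint supports, and take $f=\mu-Md$. Then $v=R\mu$ satisfies $v-Qv-g=G(\mu-f)=d$. Lemma \ref{Verification} with $S=\{d=0\}$ shows that $\mathcal E=\{d=0\}$.

The choice $d=\one_{\{n\}}$, $\mu=0$ gives a net payoff $f_1$ with $f_1(0)=-M_{0n}$ and $0\in\mathcal E_1$. The choice $d=(M_{0n}/M_{00})\one_{\{0\}}$, $\mu=N\one_{\{1,\dots,n+1\}}$ gives $f_2$ with $f_2(0)=-M_{0n}$, $f_2=N$ elsewhere, and $0\notin\mathcal E_2$. For large $N$ we have $f_1\leq f_2$.
\end{proof}

We turn to threshold rules. The idea is to expose a uniform upward motion to rare but very costly downward jumps. In the limit, the investor faces the uniform motion with a modified running payoff, which is an average with respect to $\rho$ or $\rho_\theta$. If that measure has a negative part, the modified payoff need not be monotone.

Let $\nu$ be a finite signed measure on $[0,\infty)$ whose restriction to $(0,\infty)$ is not non-negative. Choose a continuous probability density $\omega$ with compact support in $(0,\infty)$ such that $\int\omega\,d\nu<0$, and put $\chi(y)=\int_y^\infty\omega(t)dt$ for $y\in\mathbf R$.

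\begin{lemma}\label{Perturbation}
For each $\eps>0$, let $X^\eps$ be a state process on a closed set $E$ with $[0,\infty)\subset E\subset\mathbf R$, and let $f_\eps\leq0$ be bounded and Borel. Suppose that, from every $x\geq0$, we have $X_t^\eps=x+t$ before a stopping time $\zeta$ with $\E_xe^{-r\zeta}\leq\eps/r$. Suppose also that the associated kernels $G^\eps$ satisfy
\begin{equation}\label{Limit}
G^\eps f_\eps(x)\to-\int_0^\infty\chi(x+t)(k*\nu)(t)dt\quad\text{as }\eps\to0,\text{ uniformly in }x\geq0.
\end{equation}
Then there is a constant $c$ such that, for small $\eps$, no threshold rule is optimal for $X^\eps$ and the net payoff $f_\eps-c$.
\end{lemma}

\begin{proof}
The function $\phi(x)=-\int\chi(x+t)\nu(dt)$ is bounded and continuously differentiable, and $\phi'(0)=\int\omega\,d\nu<0$. Hence $\phi_*:=\inf_{x\geq0}\phi(x)<\phi(0)$. Choose $a,\alpha>0$ with $\phi\geq\phi_*+\alpha$ on $[0,a]$. Then choose $c\in(\phi_*,\phi_*+\alpha)$ so close to $\phi_*$ that
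\[ \kappa:=\alpha\int_0^ae^{-rt}dt-\frac{c-\phi_*}r>0. \]
There is a point $x_1>a$ with $\phi(x_1)<c$. For $x\geq0$ and $s\in[0,\infty]$, put
\[ J_0(x,s)=\int_s^\infty e^{-rt}(\phi(x+t)-c)dt. \]
By our choices, there is an $s_1>0$ such that
\begin{equation}\label{Gaps}
J_0(0,0)\geq J_0(0,s)+\kappa\quad\text{for all }s\in[a,\infty],\qquad J_0(x_1,s_1)>J_0(x_1,0).
\end{equation}

The function $g_\eps=G^\eps(f_\eps-c)$ is bounded above by $|c|/\delta$ on $E$. By \eqref{Limit}, it converges uniformly on $[0,\infty)$ to the bounded function $g_0(x)=\int_0^\infty k(t)(\phi(x+t)-c)dt$. Identity \eqref{Renewal} for the uniform motion gives
\[ \E\Bigl[\sum_{j\geq0}e^{-r(s+T_j)}g_0(x+s+T_j)\Bigr]=J_0(x,s). \]
Entries made after $\zeta$ have small weight, because every strategy satisfies
\begin{equation}\label{Late}
\E_x\Bigl[\sum_je^{-r\tau_j}\one_{\{\tau_j\geq\zeta\}}\Bigr]=\delta\,\E_x\Bigl[\sum_j\one_{\{\tau_j\geq\zeta\}}\int_{\tau_j}^{\sigma_j}e^{-rt}dt\Bigr]\leq\frac{\delta\eps}{r^2}.
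\end{equation}

Let $\bar\tau^s$ enter at those of the times $s+T_0,s+T_1,\dots$ that precede $\zeta$, and at no others. By \eqref{Lump} and the last two displays, $J(x,\bar\tau^s)=J_0(x,s)+o(1)$ as $\eps\to0$, uniformly in $x\geq0$ and $s$. A threshold rule with level $b$ agrees before $\zeta$ with $\bar\tau^s$ for $s=(b-x)^+$. By \eqref{Late} and the upper bound on $g_\eps$, its payoff is at most $J_0(x,(b-x)^+)+o(1)$, uniformly in $b$. Now apply \eqref{Gaps}. For small $\eps$, every level $b\geq a$ is beaten by $\bar\tau^0$ from the state $0$, and every level $b<a$ is beaten by $\bar\tau^{s_1}$ from the state $x_1$.
\end{proof}

A process on a subset of $\mathbf R$ is \emph{stochastically monotone} if each $P_t$ maps bounded non-decreasing functions to non-decreasing functions.

\begin{lemma}\label{NoThreshold}
\begin{itemize}
\item[(1)] If \eqref{ID} fails, there are a real L\'evy process and a bounded, continuous, non-decreasing net payoff for which no threshold rule is optimal.
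\item[(2)] If \eqref{CR} fails, the same is true with a stochastically monotone Feller process on $\{-2,-1\}\cup[0,\infty)$ in place of the L\'evy process.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Take $\nu=\rho$, and let the support of $\omega$ lie in $(0,\ell)$. Put $X^\eps_t=x+t-\ell N_t$, where $N$ is a Poisson process of rate $\eps$, and let $\zeta$ be the first jump time. The function $f_\eps(y)=-\chi(y+\ell)/\eps$ is continuous and non-decreasing, and it vanishes for $y\geq0$. Distinguishing the cases $N_t=0$, $N_t=1$ and $N_t\geq2$, we get
\[ |P^\eps_tf_\eps(x)+t\chi(x+t)|\leq2\eps t^2,\qquad x\geq0. \]
Integrating against $k$ and using \eqref{Convolutions} gives \eqref{Limit}, so Lemma \ref{Perturbation} applies.

(2) By Lemma \ref{RenewalLemma}, we can take $\nu=\rho_\theta$ for some $\theta>0$. Between jumps, let $X^\eps$ move at unit speed on $[0,\infty)$ and rest at $-1$ and $-2$. At the points of a Poisson process of rate $\eps$, draw an independent uniform variable on $[0,1]$ and send the current state $y$ to $-2$ if this variable is less than $\chi(y)$. At the points of an independent Poisson process of rate $\theta$, replace $y$ by $y\vee(-1)$. All these maps preserve order, so $X^\eps$ is stochastically monotone. It is Feller, because the jumps add a bounded operator on $C_0(E)$ to the generator of the motion.

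Let $\zeta$ be the first jump time of $X^\eps$ and put $f_\eps=-\one_{\{-2\}}/\eps$. Counting the points of the first Poisson process as before, we get
\[ \left|P_t^\eps f_\eps(x)+\int_0^t\chi(x+s)e^{-\theta(t-s)}ds\right|\leq2\eps t^2,\qquad x\geq0. \]
Again \eqref{Limit} follows from \eqref{Convolutions}, and Lemma \ref{Perturbation} applies.
\end{proof}

\subsection{Sufficient Conditions}

When \eqref{CR} holds, let $Z$ be a subordinator independent of $X$ with Laplace exponent $\Phi-\delta$. By \eqref{Exponent}, it has unit drift and L\'evy measure $e^{-rt}(-dm(t))$, where $m$ is the renewal density. The subordinated process
\[ Y_s=X_{Z_s} \]
is a conservative Feller process, see \cite[Chapter 13]{SSV}. We can now state our main results for general dynamics.

\begin{theorem}\label{Reduction}
Let Assumption \ref{SA} and condition \eqref{CR} hold. Let $W$ be the value of the single entry problem \eqref{Single} for $Y=X\circ Z$ and the discount rate $\beta=\delta$. Then
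\[ V(x)=\sum_{j\geq0}\E_x\left[e^{-rT_j}W(X_{T_j})\right]. \]
Both problems have the entry region $\mathcal E=\{W=g\}$, and the $\mathcal E$-rule is optimal in both.
\end{theorem}

\begin{theorem}\label{Equivalence}
Fix $r>0$ and the law of $L$. With payoffs and costs subject to Assumption \ref{SA}, the following are equivalent.
\begin{itemize}
\item[(1)] The renewal function is concave.
\item[(2)] For every $X$ there are a conservative Feller process $Y$ on $E$ and a rate $\beta>0$ such that the problems \eqref{Problem} and \eqref{Single} have the same entry region for all bounded $h$ and all $C,K$.
\item[(3)] For all $X$, $C$ and $K$, the entry regions of payoffs $h_1\leq h_2$ satisfy $\mathcal E_1\subset\mathcal E_2$.
\item[(4)] For every stochastically monotone $X$ on a closed subset of $\mathbf R$, every non-decreasing $h$ and all $C,K$, some threshold rule is optimal.
\end{itemize}
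\end{theorem}

The link between the two problems is the identity $\int_0^\infty e^{-\delta s}\Pb(Z_s\in dt)ds=k(t)dt$, both sides of which have Laplace transform $1/\Phi$. It shows that $G$ is the $\delta$-resolvent of $Y$. Let $G_n$ be the $(\delta+n)$-resolvent of $Y$, which is again a mixture of the $P_t$. For Borel $u$ with values in $[0,\infty]$, the resolvent equation gives
\begin{equation}\label{ResolventEq}
Gu=G_nu+nG_nGu=\sum_{j\geq0}(nG_n)^jG_nu.
\end{equation}
If $Gu$ is finite, then $G_nu\to0$ as $n\to\infty$ by dominated convergence. In that case also $(nG_n)^jGu\to0$ as $j\to\infty$, since this is a tail of the series in \eqref{ResolventEq}.

\begin{lemma}\label{Penalty}
Let \eqref{CR} hold. There are Borel functions $\mu_n\geq0$ such that $G\mu_n$ increases to a function $w$ with $g\leq w\leq Gf^+$, and
\begin{equation}\label{Vanishing}
R(\mu_n\one_{\{w>g\}})(x)\to0\quad\text{for every }x.
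\end{equation}
If $X$ is stochastically monotone and $h$ is non-decreasing, then $w-g$ is non-increasing.
\end{lemma}

\begin{proof}
The map $\mathcal T_nu=nG_n(g\vee u)$ is monotone. By \eqref{ResolventEq}, it preserves the set of Borel functions with $0\leq u\leq Gf^+$. Its iterates started from zero therefore increase to a fixed point $w_n$ in this set. Put $\mu_n=n(g-w_n)^+$. The fixed point equation reads $w_n=G_n\mu_n+nG_nw_n$. We iterate it and use $(nG_n)^jw_n\leq(nG_n)^jGf^+\to0$ to get
\[ w_n=G\mu_n. \]
For $l>n$, equation \eqref{ResolventEq} gives
\[ w_l=G_n\mu_l+nG_nw_l\geq nG_n(g-w_l)^++nG_nw_l=\mathcal T_nw_l. \]
Thus $w_l$ dominates all iterates of $\mathcal T_n$ started from zero, and $w_l\geq w_n$. Let $w=\lim w_n$. Since $w_n\geq nG_ng=g-G_nf$, we obtain both $w\geq g$ and
\begin{equation}\label{MuBound}
\mu_n\leq nG_nf^+.
\end{equation}

For $N>0$, the bound \eqref{MuBound} implies $\mu_n\leq\mu_n\wedge N+nG_n(f-N)^+$. For $u\geq0$ we have $Ru=G\sum_jQ^ju$, so $R(nG_nu)=nG_nRu\leq Ru$ by \eqref{ResolventEq}. Consequently,
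\[ R(\mu_n\one_{\{w>g\}})\leq R\bigl((\mu_n\wedge N)\one_{\{w>g\}}\bigr)+R(f-N)^+. \]
At each point of $\{w>g\}$, the function $\mu_n$ vanishes for large $n$. Letting $n\to\infty$ and then $N\to\infty$, we obtain \eqref{Vanishing} by dominated convergence.

In the monotone case, $G$ and $G_n$ preserve monotonicity of bounded functions, and by truncation of all functions that they integrate. Thus $-g$ is non-increasing. The identity
\[ \mathcal T_nu-g=nG_n(u-g)^+-G_nf \]
shows that $\mathcal T_nu-g$ is non-increasing whenever $u-g$ is. The property passes to $w_n$ and then to $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Reduction}]
Put $S=\{w=g\}$ and $v=\sum_{j\geq0}Q^jw$. By \eqref{Renewal}, we have $v\leq Rf^+$ and
\[ R\mu_n=\sum_{j\geq0}Q^jG\mu_n\uparrow v. \]
Hence $v$ is $r$-excessive. Also $v=w+Qv\geq g+Qv$, with equality exactly on $S$. Splitting the integral that defines $R\mu_n$ at $\tau_S$ gives
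\begin{equation}\label{Split}
R\mu_n(x)\leq R(\mu_n\one_{\{w>g\}})(x)+\E_x\left[e^{-r\tau_S}v(X_{\tau_S})\right].
\end{equation}
By \eqref{Vanishing}, the limit $n\to\infty$ gives one inequality in \eqref{Harmonic}, and the other holds by excessivity. Lemma \ref{Verification} shows that $V=v$, that $\mathcal E=S$, and that the $S$-rule is optimal.

Now consider the entry problem for $Y$ with discount rate $\delta$ and infinite lifetime. Its resolvent is $G$, its kernel $Q$ is zero, and its net present value is the same function $g$. The function $w=\lim G\mu_n$ is $\delta$-excessive for $Y$. Since $G\leq R$, the limit \eqref{Vanishing} holds with $G$ in place of $R$, and the argument in \eqref{Split} applies to $Y$ and $w$. A second use of Lemma \ref{Verification} gives $W=w$ and the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Equivalence}]
Assume (1). Theorem \ref{Reduction} gives (2). It also gives (3), because the set \eqref{SingleRegion} grows with $h$. In the setting of (4), Lemma \ref{Penalty} shows that $\mathcal E$ is the zero set of a non-negative non-increasing function, so the $\mathcal E$-rule is a threshold rule.

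Suppose that (1) fails. Then Lemma \ref{NoComparison} contradicts (3), and by \eqref{SingleRegion} it contradicts (2) as well. Lemma \ref{NoThreshold}(2) contradicts (4).
\end{proof}

The reduction extends to lump sum rewards, that is, to infinite multiple stopping with refraction periods $L_j$. The exponential case is the subject of \cite[Proposition 3.2]{CL}.

\begin{corollary}
Let \eqref{CR} hold and let $g\in C_0(E)$. Let $V_g$ be the supremum of \eqref{Lump} over all strategies, and put $W_g(x)=\sup_\eta\E_x[e^{-\delta\eta}g(Y_\eta)]$. Then $V_g=\sum_{j\geq0}Q^jW_g$, and the $S$-rule with $S=\{W_g=g\}$ is optimal.
\end{corollary}

\begin{proof}
Since $Y$ is Feller, there are $f_i\in C_0(E)$ with $g_i=Gf_i\to g$ uniformly. Both values are Lipschitz in $g$ for the supremum norm, so the identity follows from Theorem \ref{Reduction}, and $V_g$ is $r$-excessive. For the net payoff $f_i$, the map $\mathcal T_n$ is a contraction of $C_0(E)$, so $w_n$ is continuous. Moreover, $w_n+\|f_i\|_\infty/n$ is a majorant of $g_i$ that is $\delta$-excessive for $Y$, so $w_n\to W_{g_i}$ uniformly. Hence $W_g$ and $V_g$ are continuous.

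Let $\tau^\eps$ be the entrance time of $X$ into $\{W_g-g\leq\eps\}$. For large $i$ this set contains $\{W_{g_i}=g_i\}$. By optional stopping, \eqref{Harmonic} then holds for $V_{g_i}$ with $\tau^\eps$ in place of $\tau_S$, and in the limit it holds for $V_g$. By quasi-left-continuity, $\tau^\eps\uparrow\tau_S$ as $\eps\downarrow0$, and $X_{\tau^\eps}\to X_{\tau_S}$ on $\{\tau_S<\infty\}$. Thus $V_g$ satisfies \eqref{Harmonic}. As $V_g-QV_g-g=W_g-g$ is continuous, the proof of Lemma \ref{Verification} applies.
\end{proof}

\subsection{L\'evy Dynamics}

Let $X$ now be a real L\'evy process, and let the law of $L$ be arbitrary. We identify a finite signed measure $\nu$ on $\mathbf R$ with the operator $\nu u(x)=\int u(x+y)\nu(dy)$. Products are then convolutions, the identity $I$ is the unit mass at zero, and $R$, $G$ and $Q$ are finite measures.

Let $e_r$ be an independent exponential time with rate $r$. Under $\Pb_0$, let $A_+$ and $A_-$ be the laws of the supremum and the infimum of $X$ on $[0,e_r]$. Let $B_+$ and $B_-$ be the laws of the maximum and the minimum of $\{X_{T_n}:T_n<e_r\}$. The sampled sequence is a killed random walk with defective step law $Q$. The Wiener--Hopf factorisations for L\'evy processes \cite[Section 45]{Sato} and random walks \cite[Chapter XVIII]{Feller} state that
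\begin{equation}\label{WH}
rR=A_+A_-,\qquad (I-Q)B_+B_-=(1-q)I,
\end{equation}
and that, for $\operatorname{Re}z\geq0$,
\begin{equation}\label{Spitzer}
\begin{split}
\log\int e^{zy}A_-(dy)&=\int_0^\infty e^{-rt}\,\E_0\left[e^{zX_t}-1;X_t<0\right]\frac{dt}t,\\
\log\int e^{zy}B_-(dy)&=\int_0^\infty e^{-rt}\,\E_0\left[e^{zX_t}-1;X_t<0\right]H(dt).
\end{split}
\end{equation}
Let $\Lambda_\pm$ be the defective laws of the first strict ascending and descending ladder heights of the killed walk, with masses $c_\pm\leq q$. Then $B_\pm=(1-c_\pm)\sum_{j\geq0}\Lambda_\pm^j$. The signed measures
\[ \pi_\pm=(1-c_\pm)^{-1}A_\pm(I-\Lambda_\pm) \]
have total mass one, are carried by $[0,\infty)$ and $(-\infty,0]$ respectively, and satisfy $\pi_\pm B_\pm=A_\pm$.

\begin{theorem}\label{Levy}
Let Assumption \ref{SA} hold, let $X$ be a real L\'evy process, and let $h$ be continuous and non-decreasing. Suppose that \eqref{ID} holds or that $h$ is convex. Then the function
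\[ \gamma(x)=\int h(x+y)\pi_-(dy)-C-\delta K \]
is continuous and non-decreasing, the threshold rule with $S=\{\gamma\geq0\}$ is optimal, and
\[ V=r^{-1}A_+B_-\gamma^+. \]
Conversely, if a threshold rule is optimal for every real L\'evy process, every bounded continuous non-decreasing $h$ and all $C,K$, then \eqref{ID} holds.
\end{theorem}

\begin{proof}
The converse is Lemma \ref{NoThreshold}(1). For the direct part, note that $0\leq h(x+y)\leq h(x)$ for $y\leq0$. Hence $\gamma=\pi_-f$ is continuous, and $|\gamma|$ is bounded by a multiple of $1+h$. By \eqref{Spitzer},
\begin{equation}\label{PiTransform}
\int e^{zy}\pi_-(dy)=\exp\int_0^\infty\E_0\left[e^{zX_t}-1;X_t<0\right]\frac{\rho(dt)}t.
\end{equation}
Under \eqref{ID}, the measure $\int_0^\infty\Pb_0(X_t\in dy)t^{-1}\rho(dt)$ on $(-\infty,0)$ lies between zero and the L\'evy measure of $A_-$. Thus $\pi_-$ is an infinitely divisible probability law, and $\gamma$ is non-decreasing. If instead $h$ is convex, then
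\[ (I-\Lambda_-)h(x)=(1-c_-)h(x)+\int\bigl(h(x)-h(x+y)\bigr)\Lambda_-(dy) \]
is non-decreasing, and again so is $\gamma$.

Next we check integrability. Choose $a\geq0$ with $A_-[-a,0]>0$. By \eqref{WH} and monotonicity,
\[ A_-[-a,0]\,A_+h(x)\leq rRh(x+a). \]
We also have $QRh\leq Rh$, and hence $\Lambda_+Rh\leq Rh$ by optional stopping of the walk. So $A_+$, $QA_+$ and $\Lambda_+A_+$ all integrate $1+h$ from every starting point. This justifies the uses of Fubini's theorem below. It also shows that $v:=r^{-1}A_+B_-\gamma^+$ satisfies $v\leq Ru$, where $u\in L^1_r$ is a multiple of $1+h(\cdot+a)$.

The function $\psi=B_-\gamma^+$ is continuous and non-decreasing. Since $0\leq\psi\leq\gamma^+$, it vanishes outside $S$. By the definition of $A_+$ and the strong Markov property, every stopping time $\tau$ satisfies
\[ \E_x\left[e^{-r\tau}v(X_\tau)\right]=\E_x\left[\int_\tau^\infty e^{-rt}\sup_{\tau\leq s\leq t}\psi(X_s)\,dt\right]. \]
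Constant times $\tau\downarrow0$ show that $v$ is $r$-excessive, and the choice $\tau=\tau_S$ gives \eqref{Harmonic}.

Finally, \eqref{WH} and $\pi_\pm B_\pm=A_\pm$ yield
\[ G=(I-Q)R=\delta^{-1}\pi_+\pi_-,\qquad r^{-1}(I-Q)A_+B_-=\delta^{-1}\pi_+. \]
With $\gamma^-=\gamma^+-\gamma$, we conclude that
\[ v-Qv-g=\frac1\delta\,\pi_+\gamma^-=\frac1{\delta(1-c_+)}A_+(\gamma^--\Lambda_+\gamma^-). \]
The function $\gamma^-$ is non-negative and non-increasing, so $\Lambda_+\gamma^-\leq\gamma^-$ and the right hand side is non-negative. It vanishes on $S$, because $\gamma^-=0$ on $S$ and $\pi_+$ is carried by $[0,\infty)$. Lemma \ref{Verification} completes the proof.
\end{proof}

\section{Some Illustrations}

\subsection{Catastrophe Risk}

Let a project have a technical life $L^0$, and let independent shocks arrive at rate $\lambda$. Each shock ends the running project, if there is one, and with probability $1-p$ it also destroys the investment opportunity. After the thinning used in \cite{Lempa}, this is problem \eqref{Problem} with discount rate $r+(1-p)\lambda$ and survival function $e^{-p\lambda t}\Pb(L^0>t)$. Therefore
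\[ k(t)=e^{-(r+\lambda)t}\Pb(L^0>t) \]
does not involve $p$. By Lemma \ref{RenewalLemma}, \eqref{Transforms} and \eqref{PiTransform}, the function $k$ determines whether \eqref{CR} and \eqref{ID} hold, and it determines $\delta$, $Z$ and $\pi_-$. Hence the optimal rules of Theorems \ref{Reduction} and \ref{Levy} are the same for all $p$. If $L^0=\infty$, then $Y=X$ and $\delta=r+\lambda$. The threshold found in \cite{Lempa} is thus the classical single entry threshold at the rate $r+\lambda$.

\subsection{Gamma and Bounded Lifetimes}

Let $L$ have a gamma law with shape $a$. Both conditions are invariant under a change of time scale, so we take the scale to be one. For $a\leq1$ the failure rate is non-increasing and \eqref{CR} holds. For $a>1$ we have $0<U(0,t]=o(t)$ as $t\downarrow0$, so \eqref{CR} fails.

Condition \eqref{ID} holds exactly for $a\leq4$. This is a fact of renewal theory for which we claim no novelty, cf.\ \cite{vHS}, but the check is short. We have
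\[ tH(dt)=e^{-t}(M_a(t)-a)dt,\qquad M_a(t)=a\sum_{n\geq0}\frac{t^{an}}{\Gamma(an+1)}, \]
so \eqref{ID} means that $M_a(t)-e^t\leq a$ for all $t>0$. The Laplace transform of $M_a$ is $az^{a-1}/(z^a-1)$. For non-integer $a$, inversion along a Hankel contour gives the standard Mittag-Leffler representation
\[ M_a(t)=\sum_{|j|<a/2}\exp\bigl(te^{2\pi ij/a}\bigr)-\frac{a\sin\pi a}\pi\int_0^\infty\frac{e^{-ts}s^{a-1}\,ds}{s^{2a}-2s^a\cos\pi a+1}. \]
For integer $a$, the sum runs over all $a$-th roots of unity and there is no integral. Let $N<a$ be the number of terms with $j\neq0$. The integral term, sign included, tends monotonically to zero from its value $a-1-N$ at $t=0$. If $a\leq4$, the terms with $j\neq0$ have modulus at most one, so
\[ M_a(t)-e^t\leq N+(a-1-N)^+<a. \]
If $a>4$, the terms $j=\pm1$ give a growing oscillation that dominates the rest of $M_a(t)-e^t$, and \eqref{ID} fails.

In particular, if a project lives through two, three or four IID exponential phases, threshold rules are optimal for all L\'evy processes and continuous non-decreasing payoffs, but not for all stochastically monotone processes. With five phases they fail for some L\'evy process and payoff. The same is true of every bounded lifetime, since a density with bounded support is never infinitely divisible.

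\subsection{Geometric L\'evy Prices}

Let the price be $e^X$ for a L\'evy process $X$. Take $h(x)=e^{\theta x}$, where $\theta>0$ and $\E_0e^{\theta X_1}<e^r$, and assume $C+K>0$. Since $h$ is convex, Theorem \ref{Levy} applies to every lifetime law. By \eqref{PiTransform}, the optimal threshold $x^*$ is given by
\[ e^{\theta x^*}=(C+\delta K)\exp\int_0^\infty e^{-rt}\,\E_0\left[(1-e^{\theta X_t})^+\right]\left(\frac{dt}t-H(dt)\right). \]
Write $D(\beta)=\E_0\exp(\theta\inf_{t\leq e_\beta}X_t)$, where $e_\beta$ is an independent exponential time with rate $\beta$. For a fixed lifetime $\ell$, the threshold is expressed through a series of European put values:
\[ e^{\theta x^*}=\left(C+\frac{rK}{1-e^{-r\ell}}\right)\frac1{D(r)}\exp\left(-\sum_{n\geq1}\frac{e^{-rn\ell}}n\E_0\left[(1-e^{\theta X_{n\ell}})^+\right]\right). \]

Finally, suppose that each project has an unobserved exit rate, equal to $\lambda_1$ with probability $\alpha$ and to $\lambda_2$ otherwise. With $\lambda_3=\alpha\lambda_2+(1-\alpha)\lambda_1$, we find
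\[ \Phi(z)=\frac{(r+\lambda_1+z)(r+\lambda_2+z)}{r+\lambda_3+z},\qquad e^{\theta x^*}=\frac{(C+\delta K)\,D(r+\lambda_3)}{D(r+\lambda_1)D(r+\lambda_2)}. \]
The subordinator of Theorem \ref{Reduction} has L\'evy density $\alpha(1-\alpha)(\lambda_1-\lambda_2)^2e^{-(r+\lambda_3)t}$. The investor therefore acts like a single entry investor whose clock occasionally jumps forward. When $\lambda_1=\lambda_2$ the jumps disappear, and for geometric Brownian motion we recover the threshold of \cite{Lempa,Wang}.

\end{document}
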